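# DUAL OPERATIONS ON SADDLE FUNCTIONS BY WAY OF AFFINE BOUNDS

Claude

*Autonomous unpublished manuscript*

**ABSTRACT.** We give a short proof of McLinden's theorems on sums, extremal convolutes, linear compositions and linear images of closed proper saddle functions. The setting is finite-dimensional and the relative interior hypotheses are his. A saddle function is replaced by the affine minorants of its convex slices and the affine majorants of its concave slices. One identity for these sets then gives the closedness, extreme representatives and other properties of an operation together. The same method gives his theorem on separable saddle functions.

**Introduction.** Conjugacy of saddle functions, as developed by Rockafellar [7], [8], is a correspondence between equivalence classes. McLinden [4] proved that, for closed proper classes in finite dimensions and under a relative interior condition, it exchanges composition with a product linear map and the "sup inf" image under the adjoint map. He also found the extreme members of the resulting classes, a chain rule for subdifferentials, and a strong attainment property. These are Theorems 4–6 of [4]. Together with a theorem on separable functions, they yield the duality between addition and extremal convolution. We prove all seven theorems of [4] under their original hypotheses.

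Much of the work in [4] concerns infinite values and the boundaries of effective domains. Closedness is checked against a six-part structure theorem, and equivalence by comparing kernels [8, Theorems 34.3 and 34.4]. Conjugates are computed with the help of bifunctions. Separate arguments are then needed for independence of representatives, subgradients, attainment, and the conjugate of a separable function.

These steps can be avoided by keeping track of the affine functions that lie below $K(x,\cdot)$ or above $K(\cdot,y)$. Such bounds depend only on the class of $K$, and they determine it. We need two facts about them: they lift through a linear map whose range meets the relative interior of the domain, and conjugacy merely relabels them. The attainment theorem, for example, comes from lifting two bounds that touch. No minimax theorem, structure theorem or kernel criterion is used.

The closest earlier work is [4] and the thesis [3] behind it; see [5] and [6] for applications and further theory. Gossez [1] independently treated addition in Banach spaces. We know of no later proof of the full set of theorems. From [4] we keep the plan of obtaining the image as the conjugate of a composition, and the reduction of sums and convolutes to separable functions. Describing a convex function by its set of affine minorants is classical and is the basis of Minkowski duality [2]. Up to sign, our sets of bounds are sections of the epigraph and hypograph of Rockafellar's partial conjugates, and our two lemmas are forms of known results, proved here directly. The contribution is the deduction of the whole calculus from the set identities (3), (4) and (5) below.

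The theorems are stated in §1, numbered as in [4], and proved in §2.

## 1. Results and discussion.

The letters $X,Y,U,V$ denote Euclidean spaces. Affine functions are real-valued; other functions may take the values $\pm\infty$. As in [8], $\sup\varnothing=-\infty$, $\inf\varnothing=+\infty$, and a lower or upper limit as $v'\to v$ allows $v'=v$.

We recall the terminology of [8]. Let $K(x,y)$ be concave in $x\in X$ and convex in $y\in Y$. Its *effective domain* $\operatorname{dom}K$ is the product of the convex sets
$$\operatorname{dom}_1K=\{x\mid K(x,y)>-\infty\ \ \forall y\},\qquad \operatorname{dom}_2K=\{y\mid K(x,y)<+\infty\ \ \forall x\},$$
and $K$ is *proper* if both are nonempty. Write $\operatorname{cl}_1K$ for the concave closure in $x$ and $\operatorname{cl}_2K$ for the convex closure in $y$. Two concave-convex functions are *equivalent*, $K\sim L$, if they have the same $\operatorname{cl}_1$ and the same $\operatorname{cl}_2$. The class of $K$ is $[K]$, and $\tilde K$ stands for any of its members. One calls $K$ *closed* if $\operatorname{cl}_1K\sim K\sim\operatorname{cl}_2K$. In that case $\underline K=\operatorname{cl}_2K$ and $\overline K=\operatorname{cl}_1K$ are the least and greatest members of $[K]$.

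The *subdifferential* is $\partial K(x,y)=\partial_1K(x,y)\times\partial_2K(x,y)$. The first factor consists of the supergradients of $K(\cdot,y)$ at $x$, and the second of the subgradients of $K(x,\cdot)$ at $y$. For closed $K$, the *conjugate class* $[K^*]$ consists of the concave-convex functions lying between
$$\underline K^*(x^*,y^*)=\sup_y\inf_x\{\langle x,x^*\rangle+\langle y,y^*\rangle-K(x,y)\}$$
and the corresponding "inf sup," denoted $\overline K^*(x^*,y^*)$.

Each operation below is specified by a list of functions built from representatives. It is *well-defined* if the listed functions, for all choices of representatives, lie in one class.

For the first three theorems, let $K_1,\dots,K_r$ be closed proper concave-convex functions on $X\times Y$, with $\operatorname{dom}K_i=C_i\times D_i$. The *lower sum* of $\tilde K_1,\dots,\tilde K_r$ is $\sum\tilde K_i(x,y)$ for $x\in\bigcap C_i$ and $-\infty$ elsewhere. The *upper sum* is $\sum\tilde K_i(x,y)$ for $y\in\bigcap D_i$ and $+\infty$ elsewhere. These functions specify $[K_1+\dots+K_r]$.

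**Theorem 1.** *Suppose $\bigcap\operatorname{ri}(\operatorname{dom}K_i)\neq\varnothing$.*

(i) *The class $[K_1+\dots+K_r]$ is well-defined, closed and proper, and its effective domain is $\bigcap\operatorname{dom}K_i$.*

(ii) *Its least member is the lower sum of the $\underline K_i$, and its greatest is the upper sum of the $\overline K_i$.*

(iii) *At every point, $\partial(K_1+\dots+K_r)(x,y)=\sum\partial K_i(x,y)$.*

For $\mathbf x=(x_i)\in\prod C_i$ and $\mathbf y=(y_i)\in\prod D_i$, form the infimal and supremal convolutes
$$h_{\mathbf x}(y)=\inf_{\sum y_i'=y}\sum\tilde K_i(x_i,y_i'),\qquad k_{\mathbf y}(x)=\sup_{\sum x_i'=x}\sum\tilde K_i(x_i',y_i).$$
The *extremal convolute* $[K_1\square\cdots\square K_r]$ is specified by the following functions of $(x,y)$:
$$\sup_{\sum x_i=x,\ x_i\in C_i}h_{\mathbf x}(y),\qquad \inf_{\sum y_i=y,\ y_i\in D_i}k_{\mathbf y}(x).$$

**Theorem 2.** *If $\bigcap\operatorname{ri}(\operatorname{dom}K_i^*)\ne\varnothing$, the extremal convolute is well-defined, closed and proper. Its effective domain lies in $\sum\operatorname{dom}K_i$, and its conjugate is $[K_1^*+\dots+K_r^*]$.*

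**Theorem 3.** *Under the hypothesis of Theorem 2, and for any representatives $\tilde K_i$, the least and greatest members of the extremal convolute are*
$$\underline H(x,y)=\sup_{\sum x_i=x,\ x_i\in C_i}(\operatorname{cl}h_{\mathbf x})(y),\qquad \overline H(x,y)=\inf_{\sum y_i=y,\ y_i\in D_i}(\operatorname{cl}k_{\mathbf y})(x).$$
*Every $(x,y)\in\operatorname{dom}\partial(K_1\square\cdots\square K_r)$ is a sum of points $(x_i,y_i)\in\operatorname{dom}\partial K_i$ for which $\gamma=\sum\tilde K_i(x_i,y_i)$ is finite and*
$$\underline H(x,y)=(\operatorname{cl}h_{\mathbf x})(y)=\liminf_{y'\to y}h_{\mathbf x}(y')=\gamma,$$
$$\overline H(x,y)=(\operatorname{cl}k_{\mathbf y})(x)=\limsup_{x'\to x}k_{\mathbf y}(x')=\gamma.$$

The next three theorems are the central ones. In them $K$ is a closed proper concave-convex function on $X\times Y$, and $A=A_1\times A_2$ is a product of linear maps, with adjoint $A^*=A_1^*\times A_2^*$. When $A:U\times V\to X\times Y$, the *composition* $[KA]$ is specified by the functions $\tilde KA(u,v)=\tilde K(A_1u,A_2v)$.

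**Theorem 4.** *Suppose the range of $A$ meets $\operatorname{ri}(\operatorname{dom}K)$.*

(i) *The class $[KA]$ is well-defined, closed and proper, and its effective domain is $A^{-1}\operatorname{dom}K$.*

(ii) *Its least member is $\underline KA$, and its greatest is $\overline KA$.*

(iii) *At every point, $\partial(KA)(u,v)=A^*\partial K(A(u,v))$.*

When instead $A:X\times Y\to U\times V$, put
$$h_x(v)=\inf_{A_2y=v}\tilde K(x,y),\qquad k_y(u)=\sup_{A_1x=u}\tilde K(x,y).$$
The *image* $[AK]$ is specified by the functions $\sup_{A_1x=u}h_x(v)$ and $\inf_{A_2y=v}k_y(u)$ of $(u,v)$.

**Theorem 5.** *If the range of $A^*$ meets $\operatorname{ri}(\operatorname{dom}K^*)$, the image $[AK]$ is well-defined, closed and proper. Its effective domain lies in $A\operatorname{dom}K$, and its conjugate is $[K^*A^*]$.*

**Theorem 6.** *Under the hypothesis of Theorem 5, and for any representative $\tilde K$, the least and greatest members of $[AK]$ are*
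$$\underline J(u,v)=\sup_{A_1x=u}(\operatorname{cl}h_x)(v),\qquad \overline J(u,v)=\inf_{A_2y=v}(\operatorname{cl}k_y)(u).$$
*Here $x$ may be restricted to $\operatorname{dom}_1K$, and $y$ to $\operatorname{dom}_2K$. Every $(u,v)\in\operatorname{dom}\partial(AK)$ is the image under $A$ of a point $(x,y)\in\operatorname{dom}\partial K$, independent of $\tilde K$, for which $\gamma=\tilde K(x,y)$ is finite and*
$$\underline J(u,v)=(\operatorname{cl}h_x)(v)=\liminf_{v'\to v}h_x(v')=\gamma,$$
$$\overline J(u,v)=(\operatorname{cl}k_y)(u)=\limsup_{u'\to u}k_y(u')=\gamma.$$

Finally, let $K_i$ be closed proper concave-convex on $X_i\times Y_i$, with effective domain $C_i\times D_i$, for $i=1,\dots,r$. Write $x=(x_i)$, $y=(y_i)$, $C=\prod C_i$ and $D=\prod D_i$. The *lower direct sum* of the $\tilde K_i$ is $\sum\tilde K_i(x_i,y_i)$ for $x\in C$ and $-\infty$ elsewhere. The *upper direct sum* is the same expression for $y\in D$ and $+\infty$ elsewhere. These functions specify the *separable* class $[(K_1,\dots,K_r)]$.

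**Theorem 7.** (i) *The separable class is well-defined, closed and proper, and its effective domain is $C\times D$.*

(ii) *Its least member is the lower direct sum $\underline S$ of the $\underline K_i$, and its greatest is the upper direct sum $\overline S$ of the $\overline K_i$.*

(iii) *If $S$ is either direct sum of the $\tilde K_i$, then $\partial S$ is empty outside $C\times D$, and on $C\times D$*
$$\partial_jS(x,y)=\prod_i\partial_j\tilde K_i(x_i,y_i)\qquad(j=1,2).$$

(iv) *The conjugate of the separable class is $[(K_1^*,\dots,K_r^*)]$.*

In (iii) we have named the representatives, which [4] leaves implicit. The reason is that $\partial K$ is an invariant of the class, whereas one of its factors may depend on the representative at a point where the product is empty.

## 2. Proofs.

We first translate the definitions into statements about affine bounds and prove two lemmas. Theorems 4–7 come next, and Theorems 1–3 last.

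We take for granted the elementary rules for relative interiors and for preservation of convexity [8, §§5–6 and Corollary 33.1.1]. The latter show that the partial closures, the conjugates and the functions specifying the operations are concave-convex. Beyond these rules we use only two facts about a convex function $h$.

* Its closure $\operatorname{cl}h$ is the supremum of its affine minorants, and it has an affine minorant exactly when it never equals $-\infty$ [8, Corollaries 12.1.1 and 12.1.2].
* If $h$ is finite at a relative interior point of $\operatorname{dom}h=\{h<+\infty\}$, it has a subgradient there [8, Theorems 7.2 and 23.4].

Every argument below has a *mirror image*, obtained by interchanging the roles of the two variables and reversing the inequalities. We give one argument of each pair.

For a concave-convex $K$, define
$$K_-(x)=\{\ell\text{ affine on }Y\mid \ell\le K(x,\cdot)\},\qquad K_+(y)=\{\mu\text{ affine on }X\mid \mu\ge K(\cdot,y)\}.$$
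The definitions now read as follows.

**(a)** $\operatorname{cl}_2K(x,\cdot)=\sup K_-(x)$ and $\operatorname{cl}_1K(\cdot,y)=\inf K_+(y)$. Thus $K\sim L$ if and only if $K_-=L_-$ and $K_+=L_+$. In particular, a concave-convex function lying between two members of a class belongs to that class.

**(b)** $\operatorname{dom}_1K=\{x\mid K_-(x)\ne\varnothing\}$ and $\operatorname{dom}_2K=\{y\mid K_+(y)\neq\varnothing\}$.

**(c)** For proper $K$,
$$\partial K(x,y)=\{(\nabla\mu,\nabla\ell)\mid \mu\in K_+(y),\ \ell\in K_-(x),\ \mu(x)=\ell(y)\},$$
and for any such pair the common value is $K(x,y)$.

For (c), note that $\ell(y)\le K(x,y)\le\mu(x)$ always holds. Also, $K(x,y)$ is finite when $\partial K(x,y)\ne\varnothing$. Otherwise the subgradient inequalities would force $K(x,\cdot)\equiv+\infty$ or $K(\cdot,y)\equiv-\infty$, contrary to properness.

The first lemma is a form of the Hahn–Banach theorem; compare [8, Theorem 16.3]. The relative interior hypotheses enter only through it.

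**Lemma 1.** *Let $h$ be convex, and let $B$ be a linear map whose range meets $\operatorname{ri}(\operatorname{dom}h)$. Every affine minorant $\lambda$ of $hB$ equals $\ell B$ for some affine minorant $\ell$ of $h$.*

**Proof of Lemma 1.** The convex function $p(z)=\inf_w\{h(Bw+z)-\lambda(w)\}$ has effective domain $\operatorname{dom}h+\operatorname{range}B$, which contains $0$ in its relative interior. Since $p(0)\ge0$, the function $p$ is finite at $0$ and has a subgradient $z^*$ there. Hence $p(z)\ge\langle z,z^*\rangle$ for all $z$. Taking $z=y-Bw$ gives
$$h(y)\ge\langle y,z^*\rangle+\big(\lambda(w)-\langle Bw,z^*\rangle\big)\qquad\text{for all }y,w.$$
Fixing $y\in\operatorname{dom}h$ shows that the affine function in parentheses is bounded above, so it is a constant $c$. Take $\ell=\langle\cdot,z^*\rangle+c$. ∎

The second lemma expresses Rockafellar's conjugacy correspondence [8, §37] in terms of bounds.

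**Lemma 2.** *Let $K$ be closed. A concave-convex function $L$ belongs to $[K^*]$ if and only if, for all $x,y,x^*,y^*$ and all real $\alpha,\beta$,*
$$\begin{aligned}\langle\cdot,y^*\rangle-\alpha\in K_-(x)&\iff\langle x,\cdot\rangle+\alpha\in L_+(y^*),\\ \langle\cdot,x^*\rangle-\beta\in K_+(y)&\iff\langle y,\cdot\rangle+\beta\in L_-(x^*).\end{aligned}\tag{1}$$

**Proof of Lemma 2.** The definitions of the two conjugates can be written
$$\begin{aligned}\overline K^*(x^*,y^*)&=\inf_{x,\alpha}\{\langle x,x^*\rangle+\alpha\mid\langle\cdot,y^*\rangle-\alpha\in K_-(x)\},\\ \underline K^*(x^*,y^*)&=\sup_{y,\beta}\{\langle y,y^*\rangle+\beta\mid\langle\cdot,x^*\rangle-\beta\in K_+(y)\}.\end{aligned}\tag{2}$$
Suppose $\underline K^*\le L\le\overline K^*$. The forward implication in the first line of (1) follows from the first line of (2). For the backward implication, let $\langle x,\cdot\rangle+\alpha\in L_+(y^*)$. The second line of (2) gives
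$$\langle y,y^*\rangle-\alpha\le\langle x,x^*\rangle-\beta\qquad\text{whenever }\langle\cdot,x^*\rangle-\beta\in K_+(y).$$
By (a), this says $\langle\cdot,y^*\rangle-\alpha\le\overline K(x,\cdot)$. Since $\overline K\sim K$, this affine function belongs to $K_-(x)$. The second line of (1) is the mirror image.

Conversely, (1), (2) and (a) give $\operatorname{cl}_1L=\overline K^*$ and $\operatorname{cl}_2L=\underline K^*$, so $L$ lies between the two conjugates. ∎

This proof also recovers the standard facts about $[K^*]$. It is a single class by (1), and it is closed because it contains both closures of its members. By (b) it is proper when $K$ is. Since (1) is symmetric in $K$ and $L$, its conjugate is $[K]$.

**Proof of Theorem 4.** We claim that, for every $\tilde K\in[K]$,
$$(\tilde KA)_-(u)=\{\ell A_2\mid\ell\in K_-(A_1u)\},\qquad(\tilde KA)_+(v)=\{\mu A_1\mid\mu\in K_+(A_2v)\}.\tag{3}$$
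In the first identity the inclusion $\supset$ is clear. For the other, put $h=\overline K(A_1u,\cdot)$. By (a), $h(y)<+\infty$ exactly when $K_+(y)\ne\varnothing$. Thus $\operatorname{dom}h=\operatorname{dom}_2K$ whatever $u$ may be, and the range of $A_2$ meets $\operatorname{ri}(\operatorname{dom}h)$. Any member of $(\tilde KA)_-(u)$ minorizes $hA_2$, so by Lemma 1 it equals $\ell A_2$ with $\ell\in\overline K_-(A_1u)=K_-(A_1u)$. The second identity is the mirror image.

The right sides of (3) do not depend on $\tilde K$, so $[KA]$ is well-defined. By (b) its effective domain is $A^{-1}\operatorname{dom}K$, which is nonempty. Taking suprema and infima in (3) gives
$$\operatorname{cl}_2(\tilde KA)=\underline KA,\qquad\operatorname{cl}_1(\tilde KA)=\overline KA.$$
These functions belong to $[KA]$, so the class is closed and they are its extreme members. Finally, (iii) follows from (3) and (c), because $(\nabla(\mu A_1),\nabla(\ell A_2))=A^*(\nabla\mu,\nabla\ell)$. ∎

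**Joint proof of Theorems 5 and 6.** Choose $L\in[K^*]$. By Theorem 4, $LA^*$ is closed and proper. Let $[J]$ be its conjugate class, which is closed and proper and has conjugate $[LA^*]$. We shall show that $[J]=[AK]$.

The following chain takes the place of Lemma 1 of [4]. For $\ell=\langle\cdot,v^*\rangle-\alpha$, apply (1), then (3), then (1) again:
$$\begin{aligned}\ell\in J_-(u)&\iff\langle u,\cdot\rangle+\alpha\in(LA^*)_+(v^*)\\&\iff\langle x,\cdot\rangle+\alpha\in L_+(A_2^*v^*)\ \text{ for some }x\in A_1^{-1}u\\&\iff\langle\cdot,A_2^*v^*\rangle-\alpha\in K_-(x)\ \text{ for some }x\in A_1^{-1}u.\end{aligned}$$
With its mirror image, this says that for affine $\ell$ and $\mu$,
$$\begin{aligned}\ell\in J_-(u)&\iff\ell A_2\in K_-(x)\ \text{ for some }x\in A_1^{-1}u,\\ \mu\in J_+(v)&\iff\mu A_1\in K_+(y)\ \text{ for some }y\in A_2^{-1}v.\end{aligned}\tag{4}$$
By (b), it follows that $\operatorname{dom}J\subset A\operatorname{dom}K$.

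For any representative $\tilde K$, the condition $\ell A_2\in K_-(x)$ means precisely that $\ell\le h_x$. Likewise $\mu A_1\in K_+(y)$ means $\mu\ge k_y$. Taking suprema and infima in (4) therefore gives the two equalities in
$$\underline J(u,v)=\sup_{A_1x=u}(\operatorname{cl}h_x)(v)\le\sup_{A_1x=u}h_x(v)\le\inf_{A_2y=v}k_y(u)\le\inf_{A_2y=v}(\operatorname{cl}k_y)(u)=\overline J(u,v).$$
The middle inequality is $\sup\inf\le\inf\sup$. By (a), all the functions specifying $[AK]$ lie in $[J]$. By (b), points $x\notin\operatorname{dom}_1K$ and $y\notin\operatorname{dom}_2K$ contribute nothing to (4), so they can be omitted from the formulas for $\underline J$ and $\overline J$. Only attainment remains.

Let $(u,v)\in\operatorname{dom}\partial J$. By (c) there are $\ell\in J_-(u)$ and $\mu\in J_+(v)$ with a common finite value $\gamma=\ell(v)=\mu(u)$, and $\underline J(u,v)=\overline J(u,v)=\gamma$. Choose $x$ and $y$ for these bounds as in (4); no representative is involved in the choice. Then $A(x,y)=(u,v)$ and
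$$(\ell A_2)(y)=\gamma=(\mu A_1)(x).$$
By (c) again, $(x,y)\in\operatorname{dom}\partial K$ and $\tilde K(x,y)=\gamma$ for every $\tilde K$. Since $\ell\le h_x$,
$$\gamma=\ell(v)\le(\operatorname{cl}h_x)(v)\le\liminf_{v'\to v}h_x(v')\le h_x(v)\le\tilde K(x,y)=\gamma.$$
Equality holds throughout. The mirror image gives the equalities for $k_y$. ∎

**Proof of Theorem 7.** Let $S$ be a lower or upper direct sum of any representatives. From the definitions, $\underline S\le S\le\overline S$. We claim that
$$\begin{aligned}S_-(x)&=\Big\{y\mapsto\sum\ell_i(y_i)\ \Big|\ \ell_i\in(K_i)_-(x_i)\text{ for all }i\Big\},\\ S_+(y)&=\Big\{x\mapsto\sum\mu_i(x_i)\ \Big|\ \mu_i\in(K_i)_+(y_i)\text{ for all }i\Big\}.\end{aligned}\tag{5}$$
Given such $\ell_i$, we have $x\in C$ by (b), and $\sum\ell_i(y_i)\le\underline S(x,y)\le S(x,y)$. Conversely, let $\langle\cdot,y^*\rangle+c\in S_-(x)$, and put
$$c_i=\inf_{y_i\in D_i}\{\overline K_i(x_i,y_i)-\langle y_i,y_i^*\rangle\}<+\infty.$$
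Since $S\le\overline S$, we have $c\le\sum c_i$. Hence every $c_i$ is finite, and $c=\sum c_i'$ for some real $c_i'\le c_i$. The function $\ell_i=\langle\cdot,y_i^*\rangle+c_i'$ minorizes $\overline K_i(x_i,\cdot)$ on $D_i$, and also off $D_i$, where the latter is $+\infty$. Thus $\ell_i\in(K_i)_-(x_i)$. With the mirror image, this proves (5).

The right sides of (5) do not depend on $S$, so the class is well-defined. By (b) its effective domain is $C\times D\ne\varnothing$. Taking suprema and infima gives $\operatorname{cl}_2S=\underline S$ and $\operatorname{cl}_1S=\overline S$, both of which are in the class. This proves (i) and (ii).

By (b) and (c), $\partial S$ is empty outside $C\times D$. On $C\times D$ all the values $\tilde K_i(x_i,y_i)$ are finite. There a bound in (5) touches $S$ at $(x,y)$ exactly when each of its summands touches $\tilde K_i$ at $(x_i,y_i)$. Taking gradients gives (iii).

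For (iv), let $T$ be a direct sum of functions $L_i\in[K_i^*]$. Apply (5) to $S$, then (1) to each pair $K_i,L_i$, then (5) to $T$. With $(\alpha_i)$ ranging over real $r$-tuples of sum $\alpha$,
$$\begin{aligned}\langle\cdot,y^*\rangle-\alpha\in S_-(x)&\iff\exists(\alpha_i)\ \forall i:\ \langle\cdot,y_i^*\rangle-\alpha_i\in(K_i)_-(x_i)\\&\iff\exists(\alpha_i)\ \forall i:\ \langle x_i,\cdot\rangle+\alpha_i\in(L_i)_+(y_i^*)\\&\iff\langle x,\cdot\rangle+\alpha\in T_+(y^*).\end{aligned}$$
This and its mirror image show, by Lemma 2, that $T\in[S^*]$. ∎

For the remaining proofs, put $[S]=[(K_1,\dots,K_r)]$ on $X^r\times Y^r$, and let $\Delta(x,y)=((x,\dots,x),(y,\dots,y))$. Its adjoint is $\Delta^*(\mathbf x,\mathbf y)=(\sum x_i,\sum y_i)$.

**Proof of Theorem 1.** By Theorem 7(i), the hypothesis says that the range of $\Delta$ meets $\operatorname{ri}(\operatorname{dom}S)$. The lower and upper sums are the lower and upper direct sums composed with $\Delta$. Each of (i)–(iii) now follows from the corresponding parts of Theorem 7 and of Theorem 4, the latter applied to $S$ and $\Delta$. ∎

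**Joint proof of Theorems 2 and 3.** By Theorem 7(i) and (iv), the range of $\Delta$ meets $\operatorname{ri}(\operatorname{dom}S^*)$. Thus Theorems 5 and 6 apply to $S$ and $A=\Delta^*$.

Take the lower direct sum of the $\tilde K_i$ as representative. The function $h_{\mathbf x}$ of Theorem 6 is then that of Theorem 3 when $\mathbf x\in\prod C_i$. For other $\mathbf x$ it is identically $-\infty$, since $A_2$ is onto. The upper direct sum gives $k_{\mathbf y}$ in the same way. Hence the functions specifying the extremal convolute are among those specifying $[AS]$, and the extremal convolute is well-defined and equals $[AS]$.

Its conjugate is $[S^*\Delta]=[K_1^*+\dots+K_r^*]$, by Theorem 7(iv) and the preceding proof. We also have $A\operatorname{dom}S=\sum\operatorname{dom}K_i$. By Theorem 7(iii), $(\mathbf x,\mathbf y)\in\operatorname{dom}\partial S$ implies $(x_i,y_i)\in\operatorname{dom}\partial K_i$ for every $i$. Since the point supplied by Theorem 6 serves both direct sums, the remaining conclusions of Theorems 5 and 6 become those of Theorems 2 and 3. ∎
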